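\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{objective}{Objective}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Inc}{\mathcal{B}}
\newcommand{\Iinj}{I^{\mathrm{inj}}}
\newcommand{\Vnom}{V^{\mathrm{nom}}}
\newcommand{\ju}{\mathrm{j}}

\title{Grid-Independent Controllers for Multi-Terminal HVDC Systems: Existence and Distributed Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller for a multi-terminal high-voltage direct current (MTDC) grid should minimize a quadratic cost of the injected currents, with weights $f_i$, and then a quadratic cost of the voltage errors, with weights $g_i$. We determine when one controller can do this for all connected topologies and all line resistances. The grids have a fixed number $n\ge3$ of ideal current-source terminals, resistive-inductive lines and constant current loads. A finite-dimensional linear time-invariant voltage feedback with this property exists if and only if the products $f_ig_i$ are all equal, or both the capacitances and the line time constants have known upper bounds. Necessity holds even for centralized controllers. Sufficiency is proved with a distributed averaging controller on any connected, undirected, delay-free communication graph. It needs no gain condition in the first case, and one explicit inequality in the second. If two of its gains decrease slowly to zero along a common schedule, it reaches the optimum for all weights on every grid, without bounds or gain conditions, but with no guarantee of an exponential rate.
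\end{abstract}

\section{Introduction}
A multi-terminal high-voltage direct current (MTDC) grid changes during its lifetime. Lines are added or taken out of service, and the parameters of cables and converters are known only approximately. The terminals must nevertheless share any current imbalance economically, and keep the voltages near their nominal values. It is therefore useful to know how much information about the grid is needed to design their controllers.

Andreasson, Dimarogonas, Sandberg and Johansson \cite{andreasson} expressed the two requirements as a quadratic cost of the injected currents, with weights $f_i>0$, followed by a quadratic cost of the voltage errors, with weights $g_i\ge0$. They showed that droop control generally misses this objective, and introduced three distributed averaging controllers. Controller~I regulates the voltage of one bus, and Controller~II the unweighted average voltage. Their stability tests \cite[Theorems 7 and 9]{andreasson} consist of two eigenvalue inequalities, which couple the Laplacian $\Lap_R$ of the grid with the Laplacian $\Lap_c$ of the communication graph. Controller~III admits arbitrary $g_i$. Its test \cite[Theorem 11]{andreasson} assumes $\Lap_c=\Lap_R$, equal $f_i$, and three further inequalities involving $\Lap_R$. The lines are resistive in all of these results.

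Much of the later work concerns DC microgrids. In \cite{zhao}, droop control of current sources is combined with consensus filters. In \cite{tucci}, current sharing and regulation of the unweighted average voltage are proved for equal shares, or under a commutation condition on the two Laplacians. In \cite{cucuzzella,trip,nahata}, the two graphs are unrelated and the lines are inductive. These papers, however, weight each voltage by the current share of its bus, which in the present notation means that $f_ig_i$ is the same at all buses. This excludes the regulation of one bus voltage, and the regulation of the unweighted average when the shares differ. In \cite{malan}, the regulated average includes buses without converters, but the topology-independent stability proof uses leaky integrators, which leave a static error.

In this paper we treat arbitrary weights, on the model of \cite{andreasson} with line inductances added and $n\ge3$ buses. Consider all connected grids with total capacitance at most $\bar C$ and line time constants at most $\bar\tau$, where either bound may be infinite. Our main result, Theorem~\ref{th:main}, is that one finite-dimensional linear time-invariant (LTI) voltage feedback can meet the objective on all these grids if and only if
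\begin{equation}
f_1g_1=\dots=f_ng_n,\quad\text{or}\quad \bar C<\infty\text{ and }\bar\tau<\infty.
\label{eq:dichotomy}
\end{equation}
Thus, in this model, the weighting of \cite{cucuzzella,trip,nahata} is the only one that permits an LTI design without information about the grid. For every other weighting, two numbers are enough. The controller that achieves this is Controller~III with its integrators rescaled at each bus. For equal $f_i$ it is Controller~III itself, so we obtain a stability test for that controller which involves neither the matching of the graphs nor $\Lap_R$. We also show that a time-varying version meets the objective for all weights on every grid. Communication is undirected and free of delay throughout.

The necessity of \eqref{eq:dichotomy} is related to converse passivity theorems \cite{colgate,khong}, which say that a system that is stable in feedback with every passive system must be passive. Those theorems do not apply here, since our grids form a much smaller class than the passive systems. The sufficiency is related to low-gain integral control \cite{davison,fliegner}. There the admissible gain depends on the plant, whereas we need one choice of gains for a noncompact family of plants.

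Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:model} describes the model and the objective. Section~\ref{sec:general} derives properties shared by all LTI controllers that meet the objective. Section~\ref{sec:limits} uses them to prove that \eqref{eq:dichotomy} is necessary. The distributed controllers are analyzed in Section~\ref{sec:distributed}. Section~\ref{sec:example} contains a design example, and Section~\ref{sec:discussion} a discussion.

\section{Notation}
\label{sec:notation}
Graphs are undirected and connected, with vertices $1,\dots,n$ and positive edge weights. We write $1_n$ for the vector of ones, $e_i$ for the $i$th unit vector, $I_n$ for the identity matrix, $\ju$ for the imaginary unit, and $\mathbb C^+$ for the open right half plane. A matrix is Hurwitz if all its eigenvalues have negative real part.

We use Hurwitz's theorem on zeros in the following form. Let analytic functions on a disc converge uniformly to a function that has a zero in the disc but is not identically zero. Then all but finitely many of the functions have a zero in the disc.

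\section{Model and problem setup}
\label{sec:model}
Fix $n\ge3$. A \emph{grid} consists of a connected graph on the $n$ buses, a capacitance $C_i>0$ at each bus, and a resistance $R_\ell>0$ and a time constant $\tau_\ell\ge0$ for each line $\ell$. The inductance of the line is $R_\ell\tau_\ell$. Let $\Inc$ be the incidence matrix, with columns $b_\ell$, and let $C=\diag(C_i)$. The bus voltages $V$ and the line currents $J$ obey
\begin{equation}
\begin{aligned}
C\dot V&=-\Inc J+\Iinj+u,\\
R_\ell(\tau_\ell\dot J_\ell+J_\ell)&=b_\ell^TV,
\end{aligned}
\label{eq:grid}
\end{equation}
where $\Iinj$ is an unknown constant and $u$ is the controlled current. The model of \cite{andreasson} is the case where all $\tau_\ell=0$, and we call such grids \emph{resistive}. The admittance matrix of the lines is
\[
\Lap(s)=\sum_\ell\frac{b_\ell b_\ell^T}{R_\ell(1+s\tau_\ell)},\qquad \Lap_R=\Lap(0).
\]
For $\bar C\in(0,\infty]$ and $\bar\tau\in[0,\infty]$, let $\mathfrak G(\bar C,\bar\tau)$ be the class of all grids with $\sum_iC_i\le\bar C$ and $\max_\ell\tau_\ell\le\bar\tau$. The topology and the resistances are unrestricted.

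Fix nominal voltages $\Vnom$, weights $f_i>0$, and weights $g_i\ge0$ that are not all zero. The objective is that of \cite{andreasson}.

\begin{objective}
\label{obj}
Let $u^*$ minimize $\sum_if_iu_i^2$ among all $u$ for which $\Lap_RV=\Iinj+u$ has a solution. Let $V^*$ minimize $\sum_ig_i(V_i-\Vnom_i)^2$ among the solutions for $u=u^*$. It is required that $u(t)\to u^*$ and $V(t)\to V^*$ as $t\to\infty$.
\end{objective}

The objective depends on the weights only through
\[
p_i=\frac{f_i^{-1}}{\sum_jf_j^{-1}},\qquad q_i=\frac{g_i}{\sum_jg_j}.
\]
The products $f_ig_i$ are all equal if and only if $p=q$.

By an \emph{LTI controller} we mean a real system
\[
\dot x_c=A_cx_c+B_cV+a_c,\qquad u=E_cx_c+D_cV+d_c
\]
of any finite order, with a prescribed initial state. Its admittance is $Y(s)=-E_c(sI-A_c)^{-1}B_c-D_c$. A controller \emph{serves} a grid if Objective~\ref{obj} holds for every $\Iinj$ and every initial state of the grid.

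\begin{remark}
An LTI controller may be centralized, may use all of $V$ and $u$, and may rely on its initialization. It does not measure line currents. All controllers of \cite{andreasson} are of this type. The controllers of Section~\ref{sec:distributed} need no particular initialization.
\end{remark}

\section{General properties of optimal controllers}
\label{sec:general}
We first recall the description of the optimum from \cite[Lemmas 2 and 3]{andreasson}.

\begin{lemma}
\label{lem:opt}
We have $u^*=-(1_n^T\Iinj)p$ and $V^*=\Phi_0\Iinj+(q^T\Vnom)1_n$, where $\Phi_0$ is the unique matrix with
\begin{equation}
\Lap_R\Phi_0=I_n-p1_n^T,\qquad q^T\Phi_0=0.
\label{eq:Phi0}
\end{equation}
A stationary solution of \eqref{eq:grid} is optimal if and only if $u$ is a multiple of $p$ and $q^T(V-\Vnom)=0$.
\end{lemma}
\begin{proof}
The constraint on $u$ is $1_n^T(\Iinj+u)=0$, so $u$ is optimal exactly when all $f_iu_i$ are equal. The voltages are then determined up to a multiple of $1_n$. Minimizing over this multiple gives $q^T(V-\Vnom)=0$.
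\end{proof}

The next lemma is a form of the internal model principle \cite{francis}. It shows that the weights determine the leading term of the controller at low frequency, up to a scalar factor and the order of the pole.

\begin{lemma}
\label{lem:imp}
Suppose that an LTI controller serves a grid. Then
\[
\Phi(s)=\big(sC+\Lap(s)+Y(s)\big)^{-1}
\]
has no pole with $\re s\ge0$, and $\Phi(0)=\Phi_0$. Moreover, there are an integer $m\ge1$ and a real $\kappa\ne0$ such that
\begin{equation}
\lim_{s\to0}s^mY(s)=\kappa\,pq^T.
\label{eq:residue}
\end{equation}
\end{lemma}
\begin{proof}
Since $\Lap$ and $Y$ are proper, $\Phi$ is a well defined, strictly proper rational matrix. Take two trajectories with the same initial state, one with load $\Iinj$ and one with zero load. The difference of their voltages has Laplace transform $\Phi(s)\Iinj/s$, and it converges to $\Phi_0\Iinj$ by Lemma~\ref{lem:opt}. As $\Iinj$ is arbitrary, the first two claims follow.

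By \eqref{eq:Phi0}, the kernel of $\Phi_0$ is spanned by $p$ and its left kernel by $q$. Hence $\adj\Phi_0$ is a nonzero multiple of $pq^T$, and $\det\Phi(s)$ has a zero of some order $m\ge1$ at the origin. Now \eqref{eq:residue} follows from
\[
Y(s)=\frac{\adj\Phi(s)}{\det\Phi(s)}-sC-\Lap(s).\qedhere
\]
\end{proof}

\section{Limitations of time-invariant linear control}
\label{sec:limits}
In this section we show that neither bound in \eqref{eq:dichotomy} can be omitted when $p\ne q$.

\subsection{Unbounded capacitances}
The first obstruction is present already in the model of \cite{andreasson}. It persists when the topology and the ratios of the resistances are known.

\begin{theorem}
\label{th:cap}
Let $p\ne q$, and let $\Lap_0$ be the Laplacian of any connected weighted graph. No LTI controller serves all resistive grids with $C=a\diag(p+q)$ and $\Lap_R=b\Lap_0$, where $a,b>0$.
\end{theorem}
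\begin{proof}
Suppose that such a controller exists, and take $m$ and $\kappa$ from Lemma~\ref{lem:imp}. Put $r=(p+q)/2$, $d=(p-q)/2$, $C_0=\diag(r)$ and $X(\hat s)=(\hat sC_0+\Lap_0)^{-1}$. The matrix $X$ is symmetric and $Xr=1_n/\hat s$. Therefore
\[
q^TX(\hat s)p=\frac1{\hat s}-\psi(\hat s),\qquad \psi(\hat s)=d^TX(\hat s)d.
\]
Let $w_1=1_n,w_2,\dots,w_n$ be a $C_0$-orthonormal basis with $\Lap_0w_j=\lambda^0_jC_0w_j$. Then $\psi(\hat s)=\sum_j(d^Tw_j)^2/(\hat s+\lambda_j^0)$. We have $d^Tw_1=0$, $d\ne0$, and $\lambda_j^0>0$ for $j\ge2$. So $\psi$ is analytic at the origin and $\psi(0)>0$.

For $\sigma>0$, define
\begin{align*}
Q(\hat s)&=\det\big(\hat sC_0+\Lap_0+\kappa\sigma^{m+1}\hat s^{-m}pq^T\big)\\
&=\det(\hat sC_0+\Lap_0)\Big(1+\frac{\kappa\sigma^{m+1}}{\hat s^{m+1}}\big(1-\hat s\psi(\hat s)\big)\Big).
\end{align*}
This function is nonzero for large $\hat s$. It vanishes at $\hat s=\sigma\zeta\in\mathbb C^+$ if
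\begin{equation}
\zeta^{m+1}+\kappa\big(1-\sigma\zeta\psi(\sigma\zeta)\big)=0.
\label{eq:locus}
\end{equation}
For $\sigma=0$, equation \eqref{eq:locus} has $m+1$ simple roots, equally spaced on a circle about the origin. Each continues analytically in $\sigma$. If $m\ge2$ or $\kappa<0$, one of them lies in $\mathbb C^+$. Otherwise $m=1$ and $\kappa>0$, and the root $\ju\sqrt\kappa$ moves with derivative
\[
\frac{d\zeta}{d\sigma}\Big|_{\sigma=0}=\frac{\kappa\psi(0)}2>0.
\]
In both cases we can fix a small $\sigma>0$ for which $Q$ has a zero in $\mathbb C^+$.

For $\nu>0$, consider the grid with $C=(\sigma\nu)^{-m-1}C_0$ and $\Lap_R=\sigma^{-m-1}\nu^{-m}\Lap_0$. It satisfies
\[
\sigma^{m+1}\nu^m\Phi(\nu\hat s)^{-1}=\hat sC_0+\Lap_0+\sigma^{m+1}\nu^mY(\nu\hat s).
\]
Take a small closed disc in $\mathbb C^+$ about the zero of $Q$. For small $\nu$ the right side is analytic on this disc, and by \eqref{eq:residue} its determinant converges uniformly to $Q$ as $\nu\to0$. By Hurwitz's theorem it is singular at a point of the disc for some $\nu>0$. Then $\Phi$ has a pole in $\mathbb C^+$, which contradicts Lemma~\ref{lem:imp}.
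\end{proof}

\subsection{Unbounded line time constants}
The second obstruction has a different cause. At low frequency, the lines see the controlled terminals as a capacitance matrix. If $p\ne q$, this matrix cannot stay symmetric as $C$ varies, and any asymmetry can be turned into an instability by suitable lines.

Write $\check\Lap(s)$ for $\Lap(s)$ with its last row and column deleted.

\begin{lemma}
\label{lem:asym}
Let $M$ be a real nonsymmetric matrix of order $n-1$. There is a connected network of resistive-inductive lines on the $n$ buses for which $\det(\hat sM+\check\Lap(\hat s))$ has a zero in $\mathbb C^+$.
\end{lemma}
\begin{proof}
Renumber the first $n-1$ buses so that $M_{12}\ne M_{21}$, and let $M_0$ be the leading $2\times2$ block of $M$. Join the pairs of buses $\{1,n\}$, $\{2,n\}$ and $\{1,2\}$ by lines with admittances $y_k(\hat s)=1/(R_k(1+\hat s\tau_k))$, $k=1,2,3$. Put
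\begin{gather*}
\mu_3=-\tfrac12(M_{12}+M_{21}),\qquad \sigma=\tfrac12|M_{12}-M_{21}|>0,\\
\mu_1=M_{11}-\mu_3,\qquad \mu_2=M_{22}-\mu_3.
\end{gather*}
With $\zeta_k=y_k(\hat s)/\hat s$ and $x_k=\mu_k+\zeta_k$, expansion gives
\begin{align*}
Q(\hat s)&:=\det\left(\hat sM_0+\begin{bmatrix}y_1+y_3&-y_3\\-y_3&y_2+y_3\end{bmatrix}\right)=\hat s^2\Psi(\zeta),\\
\Psi(\zeta)&:=x_1x_2+x_1x_3+x_2x_3+\sigma^2.
\end{align*}
We choose the three lines so that $Q$ has a zero in $\mathbb C^+$. Since $\Psi$ is symmetric in $x_1,x_2,x_3$, we may assume for this purpose that $\mu_1\ge\mu_2\ge\mu_3$.

\emph{Case 1: $\mu_2+\mu_3<0$.} For positive real $\zeta_k$, the value $\Psi(\zeta)$ is negative if $\zeta_2,\zeta_3$ are small and $\zeta_1$ is large. It is positive if all three are large. So $\Psi$ vanishes at a positive vector $\zeta$. With $R_k=1/\zeta_k$ and $\tau_k=0$ we get $Q(1)=0$.

\emph{Case 2: $\mu_3\ge0$.} Take $x_1=x_2=x_3=-\ju\sigma/\sqrt3$.

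\emph{Case 3: $\mu_3<0\le\mu_2+\mu_3$.} Here $\mu_1\ge\mu_2>0$. For small $t>0$, take
\[
x_1=x_2=t(1-\ju),\qquad x_3=-\frac t2(1-\ju)-\frac{\sigma^2}{4t}(1+\ju).
\]

In Cases 2 and 3 we have $\Psi(\zeta)=0$, and each $\zeta_k=x_k-\mu_k$ has argument in $(-\pi,-\pi/2]$. Choose $\varphi<\pi/2$ so close to $\pi/2$ that these arguments lie in $(-2\varphi,-\varphi)$, and put $\hat s_0=\exp(\ju\varphi)\in\mathbb C^+$. Then $1/(\hat s_0\zeta_k)$ has argument in $(0,\varphi)$. It therefore equals $R_k(1+\hat s_0\tau_k)$ for some $R_k,\tau_k>0$. With these lines, $Q(\hat s_0)=0$.

In all cases $Q(0)>0$, so $Q$ is not identically zero. Finally, join each of the buses $3,\dots,n-1$, if there are any, to bus $n$ by a resistive line of conductance $\Gamma$. As $\Gamma\to\infty$,
\[
\Gamma^{3-n}\det\big(\hat sM+\check\Lap(\hat s)\big)\to Q(\hat s)
\]
locally uniformly in $\mathbb C^+$. Hurwitz's theorem completes the proof.
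\end{proof}

\begin{theorem}
\label{th:ind}
Let $p\ne q$, and let $\mathcal C\subset(0,\infty)^n$ be open and nonempty. No LTI controller serves all grids with $(C_1,\dots,C_n)\in\mathcal C$.
\end{theorem}
\begin{proof}
Suppose that such a controller exists. Put $\Inc_0=[e_1-e_n,\dots,e_{n-1}-e_n]$, so that $\Lap=\Inc_0\check\Lap\Inc_0^T$. For each of the grids, let $Z(s)=\Inc_0^T\Phi(s)\Inc_0$. By Lemma~\ref{lem:imp}, $Z$ has no pole with $\re s\ge0$. By \eqref{eq:Phi0} we have $\Lap_R\Phi_0\Inc_0=\Inc_0$, and hence $Z(0)=\check\Lap(0)^{-1}$.

Two grids with the same $C$ satisfy $\Phi_1-\Phi_2=\Phi_1(\Lap_2-\Lap_1)\Phi_2$, and thus $Z_1-Z_2=Z_1(\check\Lap_2-\check\Lap_1)Z_2$. It follows that
\[
\Sigma_C(s)=Z(s)^{-1}-\check\Lap(s)
\]
does not depend on the lines. This rational matrix is analytic at the origin and vanishes there. So $\Sigma_C(s)=sM(C)+O(s^2)$ for a real matrix $M(C)$.

To see how $M$ depends on $C$, use the resistive star with center $n$ and unit resistances. For this grid $\check\Lap=I_{n-1}$ and $M(C)=-Z'(0)$. Let $C'=C+c\,e_ie_i^T$, with both capacitance vectors in $\mathcal C$. The identity $\Phi_{C'}-\Phi_C=-sc\,\Phi_{C'}e_ie_i^T\Phi_C$ gives
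\begin{equation}
M(C')-M(C)=c\,(\Inc_0^T\Phi_0e_i)(e_i^T\Phi_0\Inc_0).
\label{eq:increment}
\end{equation}
For the star, \eqref{eq:Phi0} yields $\Inc_0\Inc_0^T\Phi_0e_i=e_i-p$, and $\Phi_0(e_j-e_n)=e_j-q_j1_n$ for $j<n$. The two factors in \eqref{eq:increment} therefore consist of the first $n-1$ entries of $e_i-p$ and of $e_i-q$, respectively.

The entries of $e_i-p$ and of $e_i-q$ sum to zero. Hence, for $c\ne0$, the matrix \eqref{eq:increment} is symmetric only if these two vectors are linearly dependent. As $p\ne q$, this means that $e_i$ lies on the line through $p$ and $q$. The points $e_1,e_2,e_3$ are not collinear, so \eqref{eq:increment} is nonsymmetric for some $i$. Since $\mathcal C$ is open, we can fix capacitances in $\mathcal C$ for which $M=M(C)$ is nonsymmetric.

Take the lines that Lemma~\ref{lem:asym} provides for $M$, with matrix $\check\Lap_*$. The function $\det(\hat sM+\check\Lap_*(\hat s))$ is positive at the origin, so it is not identically zero. Divide all resistances and time constants by $\nu>0$. The resulting grid has $\check\Lap(\nu\hat s)=\nu\check\Lap_*(\hat s)$, so
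\[
\nu^{-1}Z(\nu\hat s)^{-1}=\nu^{-1}\Sigma_C(\nu\hat s)+\check\Lap_*(\hat s)\to\hat sM+\check\Lap_*(\hat s)
\]
locally uniformly in $\mathbb C^+$ as $\nu\to0$. By Hurwitz's theorem, for some $\nu>0$ the matrix $Z^{-1}$ is analytic and singular at a point of $\mathbb C^+$. This point is a pole of $Z$, a contradiction.
\end{proof}

\begin{remark}
The set $\mathcal C$ may be arbitrarily small. Thus knowing the capacitances to within any positive tolerance does not replace a bound on the line time constants.
\end{remark}

\section{Distributed MTDC control}
\label{sec:distributed}
We now construct controllers for all the cases not excluded above. The buses communicate over a connected graph with neighbor sets $\mathcal N_i$, weights $c_{ij}=c_{ji}>0$ and Laplacian $\Lap_c$. This graph need not be related to the grid.

\subsection{Distributed averaging controller}
For positive gains $k^P,k^V,\gamma,\delta$, consider
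\begin{equation}
\begin{aligned}
u_i&=k^Pp_iz_i,\qquad z_i=\hat V_i+\bar V_i-V_i,\\
p_i\dot{\hat V}_i&=-\gamma\sum_{j\in\mathcal N_i}c_{ij}(z_i-z_j),\\
p_i\dot{\bar V}_i&=-k^Vq_i(V_i-\Vnom_i)-\delta\sum_{j\in\mathcal N_i}c_{ij}(\bar V_i-\bar V_j).
\end{aligned}
\tag{D1}\label{eq:D1}
\end{equation}
The variable $z_i$ is proportional to the marginal cost $f_iu_i$. The states $\hat V_i$ equalize the marginal costs, and the states $\bar V_i$ shift the common voltage level. Apart from the factors $p_i$ on the left, this is Controller~III of \cite{andreasson}. Dividing the consensus terms by the current shares is an idea used in \cite{cucuzzella,trip,nahata}. The normalizing sums in $p$ and $q$ can be absorbed in the gains.

Let $P=\diag(p)$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $\Lambda=P^{-1}\Lap_c$. We measure the mismatch of the weights by
\[
\rho=\max_i|q_i/p_i-1|.
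\]
For finite $\bar C$ and $\bar\tau$, put
\begin{equation}
\begin{gathered}
\theta=\max\Big\{\bar\tau,\frac1{\gamma\lambda_2}\Big\},\qquad
\varepsilon_1=\sqrt{\frac{\gamma\lambda_n\bar C}{k^P}},\\
\varepsilon_2=k^V\theta\bigg(\varepsilon_1+\frac\gamma\delta\sqrt{\frac{\lambda_n}{\lambda_2}}\bigg),\qquad
\varepsilon=\max\{\varepsilon_1,\varepsilon_2\}.
\end{gathered}
\label{eq:eps}
\end{equation}

\begin{theorem}
\label{th:D1}
Consider a grid \eqref{eq:grid} controlled by \eqref{eq:D1}. Assume either that $p=q$, or that the grid belongs to $\mathfrak G(\bar C,\bar\tau)$ with finite bounds and
\begin{equation}
6\rho\max\{\varepsilon,\varepsilon^2\}\le1.
\label{eq:cond}
\end{equation}
Then, for every $\Iinj$ and every initial state of the grid and the controller, the state converges exponentially and Objective~\ref{obj} holds.
\end{theorem}

\begin{proof}
Write $k=k^V$. Use the inner product $\langle x,y\rangle=\sum_ip_i\overline{x_i}y_i$ and its norm $\|\cdot\|$. Then $\|1_n\|=1$, the matrix $\Lambda$ is self-adjoint, and $\Pi=1_np^T$ is the orthogonal projection onto $1_n$. Put $D=\diag(q_i/p_i)$, $\Delta=D-I_n$ and $\chi=\|\Delta1_n\|$. We have $\Pi D=1_nq^T$, $\langle1_n,\Delta1_n\rangle=0$, $\|\Delta\|=\rho$, and
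\begin{equation}
\chi\le\rho,\qquad \chi^2=\sum_iq_i(q_i/p_i-1)\le\rho.
\label{eq:chi}
\end{equation}

\emph{Step 1: Reduction.} The vector $\Pi\hat V$ is constant in time. The remaining controller states are $w=\hat V+\Pi\bar V$ and $\eta=(I_n-\Pi)\bar V\perp1_n$. They satisfy $z=w+\eta-V$ and
\begin{equation}
\begin{aligned}
\dot w&=-\gamma\Lambda z-k\Pi D(V-\Vnom),\\
\dot\eta&=-\delta\Lambda\eta-k(I_n-\Pi)D(V-\Vnom).
\end{aligned}
\label{eq:reduced}
\end{equation}
Let $A$ be the state matrix of \eqref{eq:grid} and \eqref{eq:reduced} with $u=k^PPz$, after eliminating the currents of the lines with $\tau_\ell=0$.

The two terms of $\dot w$ are orthogonal, so both vanish at an equilibrium. Then $u$ is a multiple of $p$ and $q^T(V-\Vnom)=0$, and the equilibrium is optimal by Lemma~\ref{lem:opt}. For $\Iinj=\Vnom=0$ this gives $V=u=0$, and then $J=0$, $\eta=0$ and $w=0$. Hence $A$ is nonsingular. It remains to exclude eigenvalues $s\ne0$ with $\re s\ge0$.

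Suppose that $s$ is such an eigenvalue, and let the state variables denote the components of an eigenvector. Define
\begin{gather*}
\tilde C=(k^PP)^{-1}C,\qquad \tilde\Lap=(k^PP)^{-1}\Lap(s),\\
H=s(sI_n+\gamma\Lambda)^{-1},\qquad S=(sI_n+\delta\Lambda)^{-1}.
\end{gather*}
From \eqref{eq:reduced} we get $\eta=-kS(I_n-\Pi)DV$. Since $sS\Pi=\Pi$,
\[
(sI_n+\gamma\Lambda)z=-k\Pi DV+s\eta-sV=-s(I_n+kSD)V.
\]
In particular $V\ne0$, since otherwise all components would vanish. Equation \eqref{eq:grid} gives $(s\tilde C+\tilde\Lap)V=z$, and therefore
\begin{equation}
(s\tilde C+\tilde\Lap+H+kHS)V=-kHS\Delta V.
\label{eq:eig}
\end{equation}
Write $V=v1_n+y$ with $y\perp1_n$, and put $\beta=\|\Delta V\|$. Note that $\tilde\Lap1_n=0$ and $\Pi\tilde\Lap=0$, and that
\begin{equation}
\langle x,\tilde\Lap x\rangle=\frac1{k^P}\sum_\ell\frac{|b_\ell^Tx|^2}{R_\ell(1+s\tau_\ell)}.
\label{eq:lines}
\end{equation}
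Fix an orthonormal eigenbasis of $\Lambda$ whose first vector is $1_n$, and put $a_j=\gamma\lambda_j$. In this basis $H$ and $S$ are diagonal, with entries $h_j=s/(s+a_j)$ and $r_j=1/(s+\delta\lambda_j)$.

\emph{Step 2: A bound on the eigenvalue.} We have $\re(1/h_j)\ge1$. Hence $\re h_j\ge|h_j|^2$ and $|h_j|\le1$. Also $|r_j|\le1/|s|$, and $\re(h_jr_j)\ge0$ because
\[
\frac1{h_jr_j}=s+a_j+\delta\lambda_j+\frac{a_j\delta\lambda_j}s.
\]
Apply $\langle V,\cdot\rangle$ to \eqref{eq:eig} and take real parts. The terms with $\tilde C$, $\tilde\Lap$ and $HS$ on the left are nonnegative. So $\|HV\|^2\le k\|HV\|\beta/|s|$. As $HV\ne0$ and $h_1=1$, it follows that
\begin{equation}
\beta>0,\qquad |s|\,|v|\le k\beta.
\label{eq:freq}
\end{equation}
If $p=q$, then $\Delta=0$ and $\beta=0$, and the proof is complete. From now on assume that the bounds are finite and that \eqref{eq:cond} holds.

\emph{Step 3: A bound on the voltage differences.} We use the Popov-type multiplier $\theta+1/s$; see, e.g., \cite{khalil}. For every line and every $j\ge2$,
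\begin{align*}
\frac{\theta+1/s}{1+s\tau_\ell}&=\frac1s+\frac{\theta-\tau_\ell}{1+s\tau_\ell},\\
(\theta+1/s)h_j&=\frac1{a_j}+\Big(\theta-\frac1{a_j}\Big)h_j,\\
(\theta+1/s)h_jr_j&=\frac{r_j}{a_j}+\Big(\theta-\frac1{a_j}\Big)h_jr_j.
\end{align*}
Since $\theta\ge\tau_\ell$ and $\theta\ge1/a_j$, the first and third expressions have nonnegative real part. The second has real part at least $1/a_j$ and modulus at most $\theta$. The third therefore has modulus at most $\theta/(\delta\lambda_j)=\theta\gamma/(\delta a_j)$.

Let $y_j$ be the coordinates of $y$ in the eigenbasis, and put
\[
T=\frac{\bar C}{k^P},\qquad X^2=\langle y,\tilde Cy\rangle,\qquad W^2=\sum_{j\ge2}\frac{|y_j|^2}{a_j},
\]
with $X,W\ge0$. Then $\langle1_n,\tilde C1_n\rangle\le T$, and $|\langle y,\tilde C1_n\rangle|\le\sqrt T X$ by the Cauchy--Schwarz inequality. Multiply \eqref{eq:eig} by $\theta+1/s$, apply $\langle y,\cdot\rangle$, and take real parts. By \eqref{eq:lines} and the estimates above,
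\[
X^2+W^2\le|1+s\theta|\,|v|\sqrt T\,X+\frac{k\theta\gamma}{\delta\sqrt{a_2}}\,\beta W.
\]
By \eqref{eq:freq}, $|1+s\theta|\,|v|\le|v|+k\theta\beta$. Hence
\[
\sqrt{X^2+W^2}\le\sqrt T|v|+k\theta\Big(\sqrt T+\frac\gamma{\delta\sqrt{a_2}}\Big)\beta.
\]
Multiply by $\sqrt{a_n}$, and use $\|y\|\le\sqrt{a_n}\,W$ and \eqref{eq:eps}. This gives
\begin{equation}
\max\big\{\|y\|,\sqrt{a_n}\,X\big\}\le\varepsilon(|v|+\beta).
\label{eq:diff}
\end{equation}

\emph{Step 4: The common voltage.} By \eqref{eq:diff},
\[
\beta\le\chi|v|+\rho\|y\|\le(\chi+\rho\varepsilon)|v|+\rho\varepsilon\beta.
\]
Since $\beta>0$ and $\rho\varepsilon\le1/6$, we have $v\ne0$. Scale the eigenvector so that $v=1$. Then $\beta\le\frac65(\chi+\rho\varepsilon)$. By \eqref{eq:cond} and \eqref{eq:chi}, each of $\rho\varepsilon$, $\rho\varepsilon^2$, $\chi\varepsilon$ and $\chi^2\varepsilon$ is at most $1/6$. Consequently
\begin{equation}
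\varepsilon\beta\le\frac25,\qquad \chi\varepsilon\beta\le\frac7{30},\qquad \varepsilon\beta^2\le\frac9{25}.
\label{eq:numbers}
\end{equation}

Apply $\langle1_n,\cdot\rangle$ to \eqref{eq:eig} and multiply by $s/k$. Using $\langle1_n,\Delta1_n\rangle=0$, we obtain
\[
1+\frac sk=-\langle\Delta1_n,y\rangle-\frac{s^2}k\langle1_n,\tilde CV\rangle.
\]
The left side has modulus at least $1$, and $|s|\le k\beta$. Thus
\[
1\le\chi\|y\|+\beta^2\big(kT+k\sqrt T X\big).
\]
Now $k\sqrt{T/a_n}=k\varepsilon_1/a_n\le k\theta\varepsilon_1\le\varepsilon$. This gives $kT\le\varepsilon^2$ and, by \eqref{eq:diff}, $k\sqrt TX\le\varepsilon^2(1+\beta)$. With \eqref{eq:diff} and \eqref{eq:numbers} we arrive at
\begin{align*}
1&\le\chi\varepsilon(1+\beta)+\varepsilon^2\beta^2(2+\beta)\\
&\le\frac16+\frac7{30}+\frac8{25}+\frac{18}{125}=\frac{108}{125},
\end{align*}
a contradiction. So $A$ is Hurwitz.
\end{proof}

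\begin{remark}
\label{rem:gains}
Condition \eqref{eq:cond} can always be met. For given $k^P$ and $\delta$, first take $\gamma$ small and then $k^V$ small. Alternatively, keep any $\gamma$ and $k^V$, and take $k^P$ and $\delta$ large.
\end{remark}

\begin{remark}
The case $p=q$ uses only Steps 1 and 2. It is a passivity argument of the same kind as in \cite{trip,nahata}, applied to another controller. The new part is the case $p\ne q$, where $\rho$ may be arbitrarily large.
\end{remark}

We can now state the characterization announced in the introduction.

\begin{theorem}
\label{th:main}
Let $n\ge3$, $\bar C\in(0,\infty]$ and $\bar\tau\in[0,\infty]$. The following are equivalent.
\begin{enumerate}
\item Some LTI controller serves every grid in $\mathfrak G(\bar C,\bar\tau)$.
\item The products $f_ig_i$ are all equal, or both $\bar C$ and $\bar\tau$ are finite.
\item For every connected communication graph there are gains with which \eqref{eq:D1} serves every grid in $\mathfrak G(\bar C,\bar\tau)$, with exponential convergence from every initial state.
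\end{enumerate}
\end{theorem}
\begin{proof}
Assume 1) and $p\ne q$. Theorem~\ref{th:cap} shows that $\bar C<\infty$. Theorem~\ref{th:ind}, applied to the positive capacitance vectors with $\sum_iC_i<\bar C$, shows that $\bar\tau<\infty$. So 1) implies 2). Theorem~\ref{th:D1} and Remark~\ref{rem:gains} show that 2) implies 3). Finally, 3) implies 1) because \eqref{eq:D1} is an LTI controller.
\end{proof}

\subsection{Controller with a shared voltage error}
If the weighted voltage error is available at every bus, one state per bus is enough:
\begin{equation}
\begin{aligned}
u_i&=k^Pp_iz_i,\qquad z_i=\hat V_i-V_i,\\
\dot{\hat V}_i&=-k^Vq^T(V-\Vnom)-\frac\gamma{p_i}\sum_{j\in\mathcal N_i}c_{ij}(z_i-z_j).
\end{aligned}
\tag{D2}\label{eq:D2}
\end{equation}

\begin{theorem}
\label{th:D2}
Theorem~\ref{th:D1} holds for \eqref{eq:D2}, with the term containing $\delta$ deleted from \eqref{eq:eps}.
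\end{theorem}
\begin{proof}
The controller is the first equation of \eqref{eq:reduced}, with $w=\hat V$ and without the state $\eta$. Hence \eqref{eq:eig} holds with $S=\Pi/s$, that is, with $r_1=1/s$ and $r_j=0$ for $j\ge2$. All inequalities used for the $r_j$ remain true. In Step 3 the right side of \eqref{eq:eig} is now orthogonal to $y$, so the term containing $\delta$ does not arise. The rest of the proof is unchanged.
\end{proof}

For the controllers of \cite{andreasson} themselves we obtain the following. Here $K^P=\diag(f_i^{-1})$ and $K^V$ are the gain matrices of that paper. The voltage weights are $g=e_1$ for Controller~I, $g=1_n$ for Controller~II, and $g_i=K_i^V$ for Controller~III.

\begin{corollary}
\label{cor:original}
Fix any connected communication graph and any admissible gains.
\begin{enumerate}
\item Controller~II serves every grid if and only if $K^P$ is a multiple of $I_n$.
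\item Let $K^P$ be a multiple of $I_n$. Controller~III serves every grid if and only if $K^V$ is a multiple of $I_n$. For any nonzero diagonal $K^V\ge0$ and finite bounds, it serves every grid in $\mathfrak G(\bar C,\bar\tau)$ if its gains, written in the form \eqref{eq:D1}, satisfy \eqref{eq:cond}.
\item Controller~I fails on some resistive grid.
\end{enumerate}
\end{corollary}
\begin{proof}
If $K^P$ is a multiple of $I_n$, then $p=1_n/n$. Controllers~II and III then coincide with \eqref{eq:D2} and \eqref{eq:D1}, after rescaling the gains by positive constants. The positive claims follow from Theorems~\ref{th:D1} and \ref{th:D2}. In each negative claim $p\ne q$, so Theorem~\ref{th:cap} applies.
\end{proof}

Thus, for equal proportional gains, both eigenvalue conditions of \cite[Theorem 9]{andreasson} can be deleted. If the voltage gains are equal as well, so can the matching of the graphs and the three inequalities of \cite[Theorem 11]{andreasson}. For unequal voltage gains, \eqref{eq:cond} covers a whole class of grids. We do not claim that it contains every choice of gains that those tests accept for one known grid.

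\subsection{Controller with vanishing gains}
The results of Section~\ref{sec:limits} depend on time invariance. We show this by letting two gains decrease to zero, a device known from low-gain integral control \cite{fliegner}.

\begin{theorem}
\label{th:tv}
Let $\alpha:[0,\infty)\to(0,\infty)$ be continuous, with $\alpha(t)\to0$ and $\int_0^\infty\alpha\,dt=\infty$. In \eqref{eq:D1}, replace $\gamma$ by $\alpha(t)\gamma$ and $k^V$ by $\alpha(t)k^V$ at every bus. Then Objective~\ref{obj} holds for all weights, all grids, all connected communication graphs, all positive gains, all $\Iinj$ and all initial states.
\end{theorem}
\begin{proof}
We keep the notation of the proof of Theorem~\ref{th:D1}, and separate the two time scales in the usual way \cite{khalil}. Equations \eqref{eq:reduced} hold with $\alpha\gamma$ and $\alpha k$ in place of $\gamma$ and $k$. Put
\[
\tilde w=w-V^*+\frac{1_n^T\Iinj}{k^P}1_n,
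\]
and let $\xi$ be the deviation of the state of the grid from its optimal stationary value. Then $u-u^*=k^PP(\tilde w+\eta-(V-V^*))$, so
\[
\dot\xi=A_0\xi+B_0(\tilde w+\eta),
\]
where $A_0$ is the state matrix of the grid under the feedback $u=-k^PPV$. Along the solutions of that unforced system, the energy $\frac12V^TCV+\frac12\sum_\ell R_\ell\tau_\ell J_\ell^2$ has derivative $-k^PV^TPV-\sum_\ell R_\ell J_\ell^2$. Hence $A_0$ is Hurwitz.

Let $N=(k^PP)^{-1}\Lap_R$. The voltage component of $-A_0^{-1}B_0\tilde w$ is $(I_n+N)^{-1}\tilde w$. With $x=(\xi+A_0^{-1}B_0\tilde w,\eta)$ we therefore have $V-V^*=(I_n+N)^{-1}\tilde w+O(|x|)$, where $|\cdot|$ is the Euclidean norm. Since $\Lambda1_n=0$ and $\Pi D(V^*-\Vnom)=0$, substitution in \eqref{eq:reduced} gives
\begin{align*}
\dot x&=A_1x+\alpha\,O(1+|x|+|\tilde w|),\\
\dot{\tilde w}&=\alpha\big(A_2\tilde w+O(|x|)\big),
\end{align*}
with implied constants independent of time, and with
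\[
A_2=-\gamma\Lambda N(I_n+N)^{-1}-k\Pi D(I_n+N)^{-1}.
\]

The matrix $A_1$ is block triangular. Its diagonal blocks are $A_0$ and the restriction of $-\delta\Lambda$ to $1_n^\perp$, so it is Hurwitz. Next, $A_21_n=-k1_n$, so $A_2$ is block triangular with respect to $1_n$ and $1_n^\perp$. Its second diagonal block is the restriction of $-\gamma\Lambda N(I_n+N)^{-1}$. On $1_n^\perp$ both $\Lambda$ and $N(I_n+N)^{-1}$ are self-adjoint and positive definite, so their product has positive eigenvalues. Thus $A_2$ is Hurwitz too.

Let $G_i>0$ solve $A_i^TG_i+G_iA_i=-I$ for $i=1,2$, and put $U=x^TG_1x+\tilde w^TG_2\tilde w$. For some constant $c$,
\[
\dot U\le-|x|^2-\alpha|\tilde w|^2+c\alpha|x|(1+|x|+|\tilde w|).
\]
Use $c\alpha|x|\le\frac14|x|^2+c^2\alpha^2$ and $c|x||\tilde w|\le\frac12|\tilde w|^2+\frac12c^2|x|^2$. As $\alpha\to0$, there is $c'>0$ such that for all large $t$
\[
\dot U\le-\tfrac12|x|^2-\tfrac\alpha2|\tilde w|^2+c^2\alpha^2\le-\alpha(c'U-c^2\alpha).
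\]
For any $\nu>0$ we thus eventually have $\dot U\le-c'\alpha(U-\nu)$. Since $\int\alpha=\infty$, this gives $\limsup U\le\nu$. Hence $U\to0$, and so $V\to V^*$ and $u\to u^*$.
\end{proof}

\begin{remark}
The buses need a common clock, the convergence need not be exponential, and the response to later load changes becomes slower as $\alpha$ decreases. When bounds on the grid are available, Theorem~\ref{th:D1} is the more useful design.
\end{remark}

\section{Design example}
\label{sec:example}
Consider four buses with equal current costs, where the voltage of bus~1 is to be restored exactly. Then $p=1_4/4$, $q=e_1$ and $\rho=3$. By Theorem~\ref{th:cap}, no LTI controller solves this problem on all resistive grids.

Let the communication graph be a ring with $c_{ij}=1/4$, so that $\lambda_2=2$ and $\lambda_4=4$. In \eqref{eq:D1}, take
\[
k^P=40~\mathrm S,\quad \gamma=5~\mathrm s^{-1},\quad \delta=30~\mathrm s^{-1},\quad k^V=2~\mathrm s^{-1}.
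\]
The proportional gain is then $10$~S at each bus, the value used for Controller~I in \cite{andreasson}. For $\bar C=2$~mF and $\bar\tau=0.1$~s we find $\theta=0.1$~s, $\varepsilon_1=\sqrt{10^{-3}}<0.032$, and
\[
\varepsilon_2=0.2\big(\varepsilon_1+\sqrt2/6\big)<0.054.
\]
Hence $6\rho\varepsilon<0.98$, and \eqref{eq:cond} holds. This one controller serves every connected four-bus grid within the two bounds, whatever its topology and resistances. In particular it serves the test system of \cite{andreasson}, whose total capacitance is $0.228$~mF, and it continues to do so after the loss of any one line.

\section{Discussion and Conclusions}
\label{sec:discussion}
We have determined for which weights and which bounds $\bar C$ and $\bar\tau$ one LTI voltage feedback can meet Objective~\ref{obj} on all of $\mathfrak G(\bar C,\bar\tau)$, for $n\ge3$. If the voltage weights are proportional to the current shares, no information about the grid is needed. Otherwise both bounds are needed, and together they suffice. Centralized control gives no advantage in this question, since distributed averaging on any connected communication graph succeeds whenever some LTI controller does. With vanishing gains, the bounds can be dispensed with.

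The model has ideal converters, constant current loads and no communication delays. For $p=q$, the results of \cite{nahata} also cover converter filters and nonlinear loads, and an extension of Theorem~\ref{th:D1} in that direction would be of interest. Condition \eqref{eq:cond} is only sufficient, and we have not obtained a rate of convergence that is uniform over the class. Finally, the necessity results assume that line currents are not measured. We leave open whether such measurements can replace one of the two bounds.

\end{document}
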